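\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator*{\maximize}{maximize}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\topk{\mathrm{top}_k^+}

\title{A short convergence proof for low-cardinality coordinate ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Locale algorithm of Wang and Kolter detects communities by exact block coordinate ascent over sparse nonnegative unit vectors. Their main theorem states that, under random coordinate selection, the projected gradient tends to zero at rate $O(1/T)$. Its proof passes through a monotonicity lemma for nonconvex projections and a limit in which the step size goes to infinity. In this paper, we prove the same theorem by one chain of inequalities and a telescoping sum. The argument is self-contained, needs neither the lemma nor the limit, and allows arbitrary tie-breaking. Separately, we show by an eight-node example that the full projected gradient need not vanish when the random order is replaced by a cyclic one.
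\end{abstract}

\section{Introduction}
Many community detection methods improve modularity by reassigning one node at a time. The Locale algorithm of Wang and Kolter \citep{wang2020} relaxes each assignment to a nonnegative unit vector with at most $k$ nonzero entries, and optimizes these vectors one at a time in closed form. Although the feasible set is in general neither convex nor a smooth manifold, they obtain an $O(1/T)$ rate for the projected gradient \citep[Theorem~2]{wang2020}.

The work in such a proof is to relate the step that the algorithm takes to the projected gradient step, which it does not take. The original proof does this geometrically. It identifies the update with a projection of the gradient, proves that projected steps improve monotonically with the step size, and recovers the update as a limit of ever longer projected steps, with a tie-breaking rule for the degenerate case.

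In this paper, we replace those three stages by one observation: \emph{the projected gradient step ends at a feasible point, and the update is at least as good as every feasible point.} We also verify the optimality of the update directly, with one line for each branch of its formula, in place of the original exchange arguments. The resulting proof occupies Appendices~\ref{proof:opt} and~\ref{proof:rate} and uses nothing beyond the Cauchy--Schwarz inequality and linearity of expectation. Its ingredients are standard and are credited below. Our contribution is to show that they suffice for this theorem.

\section{Background and related work}

\paragraph{Notation.}
The norm $\norm{\cdot}$ is Euclidean for vectors and Frobenius for matrices, and inequalities between vectors are entrywise. We write $e(s)$ for the $s$-th standard basis vector and $\card(u)$ for the size of the support of $u$. The vector $\topk(q)$ keeps the $k$ largest positive entries of $q$ (all of them if there are fewer) and is zero elsewhere.

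\paragraph{Modularity maximization.}
Consider a graph on $n$ nodes with symmetric weights $a_{ij}$, degrees $d_i=\sum_j a_{ij}$, and $2m=\sum_i d_i>0$. For $1\le k\le r$, Wang and Kolter \citep{wang2020} study the problem
\begin{equation}\label{eq:problem}
\maximize_{v_1,\ldots,v_n\in\Omega}\;\; Q(V):=\sum_{ij} b_{ij}\,v_i^Tv_j,
\qquad b_{ij}:=\frac{1}{2m}\Big[a_{ij}-\frac{d_id_j}{2m}\Big],
\end{equation}
where $V$ has columns $v_i$ and
\[
\Omega:=\{u\in\bR^r \mid u\ge 0,\ \norm{u}=1,\ \card(u)\le k\}.
\]
The case $k=1$ is the modularity of Newman and Girvan \citep{newman2004}. The supremum $Q^*$ of \eqref{eq:problem} is finite, since $|Q(V)|\le\sum_{ij}|b_{ij}|$.

\paragraph{Block coordinate methods.}
Comparing an exact block update with a gradient or proximal gradient step is a familiar device in convex optimization, used by Beck and Tetruashvili \citep{beck2013} and Beck \citep{beck2015}. We apply the same device to the nonconvex set $\Omega$. Averaging over a random block and telescoping is also standard. Patrascu and Necoara \citep{patrascu2015} use it to obtain an $O(1/T)$ rate and almost sure convergence for proximal steps with a convex nonsmooth term, and Lu and Xiao \citep{lu2013} analyze a nonmonotone proximal method. For exact updates on whole spheres, as in the Mixing method \citep{wang2017}, Erdogdu et al.\ \citep[Corollary~2]{erdogdu2018} prove an $O(1/T)$ rate for the squared Riemannian gradient. Their setting has no sign or cardinality constraints. Powell \citep{powell1973} showed that cyclic exact updates can circle among nonstationary points, and our example adapts his mechanism.

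\paragraph{Linear maximization over sparse unit vectors.}
Maximizing a linear function by thresholding and Cauchy--Schwarz is well known in sparse PCA; see Luss and Teboulle \citep{luss2013}, and Asteris et al.\ \citep{asteris2014} for the nonnegative case. The second case of Appendix~\ref{proof:opt} is that argument. Luss and Teboulle also bound the gain of a linear maximization step from below by testing it against an arbitrary point of a possibly nonconvex set \citep[Lemma~5 of the arXiv version]{luss2013}. All of these citations are for credit, and none is needed in our proofs.

\section{The Locale algorithm and its convergence}
This section states the optimality of the update and the convergence theorem, and then examines the role of the update order.

\subsection{Bounding the projected gradient by the gain of one update}

\paragraph{The low-cardinality update.}
As in \citep[Appendix~A]{wang2020}, the gradient of block $i$ is taken to be
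\[
q_i:=\sum_{j\ne i}b_{ij}v_j .
\]
Since $b_{ij}=b_{ji}$ and the term $b_{ii}\norm{v_i}^2$ is constant on $\Omega$,
\begin{equation}\label{eq:linear}
\text{replacing $v_i$ by $u\in\Omega$ changes $Q$ by exactly }\;2q_i^T(u-v_i).
\end{equation}
The Locale update replaces $v_i$ by
\begin{equation}\label{eq:update}
v_i^+:=\begin{cases}
e(s)\ \text{ for an index $s$ maximizing }(q_i)_s, & \text{if } q_i\le 0,\\[2pt]
\topk(q_i)/\norm{\topk(q_i)}, & \text{otherwise}.
\end{cases}
\end{equation}

\begin{proposition}[{\citep[Proposition~1]{wang2020}}]\label{prop:opt}
However ties are broken in \eqref{eq:update}, we have $v_i^+\in\Omega$ and $q_i^Tu\le q_i^Tv_i^+$ for all $u\in\Omega$.
\end{proposition}
Appendix~\ref{proof:opt} gives a direct proof.

\paragraph{The convergence rate.}
Let $p_i$ be a point of the closed set $\Omega$ nearest to $v_i+q_i$. The projected gradient of \citep[Appendix~B]{wang2020} is the matrix $\grad(V)$ with columns
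\[
\grad_i(V):=p_i-v_i .
\]
During a run, ties in the choice of $p_i$ and $v_i^+$ may be resolved by any rule that depends only on the past.

\begin{theorem}[{\citep[Theorem~2]{wang2020}}]\label{thm:rate}
Let $V^0$ be any feasible point, and obtain $V^{t+1}$ from $V^t$ by applying \eqref{eq:update} to block $i_t$, where $i_0,i_1,\ldots$ are independent and uniform on $\{1,\ldots,n\}$. Then for every $T\ge1$,
\begin{equation}\label{eq:rate}
\bE\min_{0\le t<T}\norm{\grad(V^t)}^2
\;\le\;\frac1T\sum_{t=0}^{T-1}\bE\norm{\grad(V^t)}^2
\;\le\;\frac{n\,\big(Q^*-Q(V^0)\big)}{T}.
\end{equation}
Moreover, almost surely, $\grad(V^t)\to0$ and $\min_{t<T}\norm{\grad(V^t)}^2=O(1/T)$.
\end{theorem}
Appendix~\ref{proof:rate} gives the proof. The rate has the same meaning as in \citep{wang2020}. The last display of their Appendix~B is \eqref{eq:rate}, with the expectations left implicit and with $2n$ in place of $n$. The factor of two is saved only by keeping the constant in \eqref{eq:linear}.

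\paragraph{Comparison with the original proof.}
For one block, the entire argument is
\[
\norm{p_i-v_i}^2\;\le\;2q_i^T(p_i-v_i)\;\le\;2q_i^T(v_i^+-v_i)\;=\;\text{gain in $Q$}.
\]
The first inequality and the final summation over $t$ are also in \citep{wang2020}. The second inequality is where that proof uses the description of $v_i^+$ as a projection, the monotonicity lemma (their Lemma~4 and Appendix~C), the infinite step size limit, and the tie-breaking rule. Here it holds because $p_i\in\Omega$.

The same reasoning covers the implementation in \citep{wang2020} that increases $r$ during the run. Enlarging $\Omega$ keeps $p_i$ feasible, so \eqref{eq:rate} holds with $Q^*$ read as the supremum over all $r$, which is still at most $\sum_{ij}|b_{ij}|$.

\subsection{Changing the update order}
Randomness enters only in the last step of the proof. For \emph{every} order, including the cyclic one, inequality \eqref{eq:path} below gives an $O(1/T)$ bound on the average squared projected gradient of the block about to be updated.

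A footnote in \citep{wang2020} suggests, without proof, that the theorem extends to the cyclic order. For the full projected gradient and a general starting point, this extension is false.

\begin{proposition}\label{prop:cyclic}
Let $k=2$ and $r=3$. There are a loopless graph on eight nodes with positive integer edge weights and a feasible $V^0$ such that the updates \eqref{eq:update}, applied in cyclic order, never require a tie to be broken and satisfy $\liminf_{t\to\infty}\norm{\grad(V^t)}>0$.
\end{proposition}
The construction is in Appendix~\ref{proof:cyclic} and plays no part in the proof of Theorem~\ref{thm:rate}. It uses a specially chosen $V^0$, so it does not settle the behavior of the cyclic order from the default initialization $v_i=e(i)$.

\section{Conclusion}
We have shown that the convergence theorem for the Locale algorithm follows from testing the exact update against a single feasible point, the end of the projected gradient step. This comparison controls the updated block under any order. Random selection turns it into control of all blocks at once, which a cyclic order can fail to provide.

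\section{Broader impact}
This work changes the analysis of an existing algorithm and leaves its behavior unchanged. We expect no societal effects beyond those of community detection discussed in \citep{wang2020}.

\appendix

\section{Proof of Proposition~\ref{prop:opt}}\label{proof:opt}
Both branches of \eqref{eq:update} give a nonnegative unit vector with at most $k$ nonzero entries. Write $q=q_i$ and let $u\in\Omega$.

If $q\le0$, then $u_s\ge u_s^2$ and $\sum_s u_s^2=1$ give
\[
q^Tu\;\le\;\sum_s q_su_s^2\;\le\;\max_s q_s\;=\;q^Tv_i^+ .
\]
Otherwise, the set $S=\{s\mid q_su_s>0\}$ indexes at most $k$ entries of $q$, all positive. By Cauchy--Schwarz,
\[
q^Tu\;\le\;\sum_{s\in S}q_su_s\;\le\;\Big(\sum_{s\in S}q_s^2\Big)^{1/2}\;\le\;\norm{\topk(q)}\;=\;q^Tv_i^+ .
\tag*{$\square$}
\]

\section{Proof of Theorem~\ref{thm:rate}}\label{proof:rate}
Consider the iterate $V^t$ and the block $i=i_t$. The point $p_i$ is at least as close to $v_i+q_i$ as $v_i$ is, so $\norm{(p_i-v_i)-q_i}^2\le\norm{q_i}^2$. Expanding this square, applying Proposition~\ref{prop:opt} with $u=p_i$, and using \eqref{eq:linear}, we get
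\[
\norm{p_i-v_i}^2\;\le\;2q_i^T(p_i-v_i)\;\le\;2q_i^T(v_i^+-v_i)\;=\;Q(V^{t+1})-Q(V^t).
\]
Summing over $t$ gives, for any sequence of blocks,
\begin{equation}\label{eq:path}
\sum_{t=0}^{T-1}\norm{\grad_{i_t}(V^t)}^2\;\le\;Q^*-Q(V^0).
\end{equation}
Since $i_t$ is uniform and independent of the past, $\bE\norm{\grad_{i_t}(V^t)}^2=\frac1n\,\bE\norm{\grad(V^t)}^2$. Taking expectations in \eqref{eq:path} and bounding the minimum by the average proves \eqref{eq:rate}.

Consequently, $Z=\sum_{t\ge0}\norm{\grad(V^t)}^2$ has finite mean and is almost surely finite. When it is finite, its terms tend to zero, and the least of the first $T$ terms is at most $Z/T$. \qed

\section{Proof of Proposition~\ref{prop:cyclic}}\label{proof:cyclic}

\paragraph{The graph.}
Split the nodes into two triples $\{1,2,3\}$ and $\{4,5,6\}$ and a pair $\{7,8\}$. For $i\ne j$, let $c_{ij}$ be $8$ within a triple, $0$ between the two triples, $1$ between a triple and the pair, and $12$ within the pair. Then $\sum_{j\ne i}c_{ij}=18$ for every $i$. Set $a_{ii}=0$ and $a_{ij}=18+c_{ij}$. This gives $d_i=144$, $2m=1152$, and $d_id_j/(2m)=18$, so $b_{ij}=c_{ij}/1152$ for $i\ne j$.

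\paragraph{A decreasing sequence of angles.}
Let $\gamma=\sqrt2/8$, $\theta_0=\pi/4$, and $\theta_1=\pi/6$, and define $\theta_{s+2}\in(0,\pi/2)$ by
\begin{equation}\label{eq:angles}
\tan\theta_{s+2}=\frac{\gamma+\sin\theta_s}{\cos\theta_s+\cos\theta_{s+1}} .
\end{equation}
We have $\tan\theta_2=\frac{5\sqrt2}{4(\sqrt2+\sqrt3)}<0.57<\tan\theta_1$, so $\theta_0>\theta_1>\theta_2$. The right side of \eqref{eq:angles} is strictly increasing in both angles, so the whole sequence is strictly decreasing by induction. By \eqref{eq:angles}, its limit $\theta$ satisfies $\sin\theta=\gamma$.

\paragraph{The iterates.}
Let $w=(0,1,1)/\sqrt2$ and
\[
x_s=\begin{cases}(\cos\theta_s,\ \sin\theta_s,\ 0), & s\text{ even},\\ (\cos\theta_s,\ 0,\ \sin\theta_s), & s\text{ odd},\end{cases}
\]
and let $\bar x_s$ be $x_s$ with its last two entries swapped. Start from
\[
V^0=(x_0,x_1,x_2,\ \bar x_0,\bar x_1,\bar x_2,\ w,w).
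\]
We claim that each sweep through nodes $1,\ldots,8$ raises all six subscripts by three and leaves the pair at $w$.

Suppose that the pair is at $w$, and that the two partners of a node $i$ in the first triple hold $x_s$ and $x_{s+1}$. Then $144\,q_i=x_s+x_{s+1}+(0,\gamma,\gamma)$, whose entries are
\[
\cos\theta_s+\cos\theta_{s+1}\;>\;\gamma+\sin\theta_s\;>\;\gamma+\sin\theta_{s+1}\;>\;0 .
\]
The first inequality holds because its left side is at least $\sqrt2>\gamma+1$. The two largest entries lie on the support of $x_s$, so by \eqref{eq:angles} the update is $x_{s+2}$. Thus nodes $1,2,3$ receive the next three terms of the sequence in turn, and nodes $4,5,6$ receive their mirror images.

For $i=7$ and then $i=8$, we have $1152\,q_i=12w+\sum_{j\le6}v_j$. The first entry is at most $6$. The last two are equal by the mirror symmetry and are at least $6\sqrt2$. Hence both are kept and the update is $w$. This proves the claim, and no tie had to be broken.

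\paragraph{The projected gradient.}
At every iteration $t$, the first triple holds $x_{s-1},x_s,x_{s+1}$ in some order, where $s\to\infty$ as $t\to\infty$. The node $i$ holding $x_s$ has $144\,q_i=x_{s-1}+x_{s+1}+(0,\gamma,\gamma)$. After swapping the last two coordinates when $s$ is odd, which is an isometry preserving $\Omega$, the vectors $v_i$ and $q_i$ converge to
\[
v_*=(\cos\theta,\ \gamma,\ 0),\qquad q_*=(2\cos\theta,\ \gamma,\ 3\gamma)/144 .
\]
Among unit vectors supported on the first two coordinates, the unique one nearest to $v_*+q_*$ is the normalization of $(146\cos\theta,\,145\gamma,\,0)$. It lies in $\Omega$ and differs from $v_*$, so
\[
\delta:=\norm{q_*}-\dist(v_*+q_*,\Omega)>0 .
\]
For any choice of $p_i$, the triangle inequality and continuity of the distance function now give
\[
\norm{\grad(V^t)}\;\ge\;\norm{p_i-v_i}\;\ge\;\norm{q_i}-\dist(v_i+q_i,\Omega)\;\longrightarrow\;\delta .
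\tag*{$\square$}
\]

\end{document}
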